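# Importance Sampling Characterizes the Error of Personalized Private Query Release up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling gives each record an inclusion probability, and personalized differential privacy gives it a privacy loss. Experiments suggest that good choices of the two are aligned. We prove such an alignment in both directions for linear queries on a finite domain, with error in an arbitrary seminorm and individual privacy losses of at most $1/8$.

First, sample records independently, in proportion to their privacy losses. If a private estimator recovers the sample with mean error $\rho$, then the sample is a coreset with constant multiplicative error and expected additive error $O(\rho)$. Adjusting its weights removes the multiplicative part. Second, a single purely private mechanism matches, on every data set, the best coresets of that data set and its subsets, up to polylogarithmic factors.

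Together, these results characterize the private Bayes risk on importance samples within a factor $O(\log^3 n)$, where $n$ bounds the total sample weight. They also show that one mechanism competes with all estimators tailored to the data set, at a further cost logarithmic in the domain size. This mechanism is not computationally efficient.

## 1 Introduction

When a data set is summarized, each record can be assigned two numbers. Its *importance* says how often it must be sampled for a small weighted subset, or coreset, to represent the data. Its *privacy loss* says how much a private release may depend on it. The first number is chosen to save computation and the second to protect an individual.

Fay et al. (2024) connected the two through Poisson importance sampling. They derived sampling probabilities from the individual privacy losses of a mechanism and observed that these probabilities were close to those designed for accuracy. They argued that the three-way conflict between privacy, accuracy and sample size is therefore a two-way conflict. They also noted that their privacy-based probabilities have no accuracy guarantee, and that the alignment may depend on the mechanism and the data.

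We show that, for linear queries, the alignment holds for every query family and every data set. The link is the additive term in a coreset guarantee of the form

$$
|\text{sampled answer}-\text{true answer}|\le\text{multiplicative term}+\text{additive term}.
$$

We require this guarantee for all signed convex combinations of the queries, and also for subsets of the data. Up to logarithmic factors, the additive term is then both the price of privacy and the error of the best purely additive coreset. We prove two transfer results.

- **From privacy to sampling.** Suppose that a private estimator recovers a Poisson importance sample with mean error $\rho$, where the sampling probabilities are proportional to the privacy losses. Then the additive term of that sample has mean at most $3\rho$. Rescaling its weights by bounded factors gives a purely additive error of mean at most $9\rho$ (Theorem 5). Neither bound depends on the dimension or the number of queries.
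- **From coresets to privacy.** On a domain of size $N$, one purely private mechanism matches the hereditary coreset error of each input of total weight at most $n$. The loss is a factor $O(\log^2 n\,\log(Nn))$ at constant confidence. The output is itself a weighted data set, with at most as many points as the sum of the individual privacy losses (Theorem 7).

Combining them gives our main result, Theorem 8. On the importance sample of any data set, three quantities agree within $O(\log^3 n)$: the expected hereditary error of optimal coresets, the expected hereditary additive term of Poisson sampling, and the least mean error of a private estimator. That estimator may know the underlying data set and may use approximate privacy. Our pure mechanism knows nothing about the data set and still competes with it (Corollary 9).

Earlier polylogarithmic optimality results for general workloads concern the worst data set of a given size, under mean squared or maximum error (Nikolov et al., 2013; Nikolov, 2015; Nikolov et al., 2026). Ours hold data set by data set, in every seminorm, against a Bayesian benchmark. The difference can be polynomial, even when the worst case is restricted to the support of the data (Proposition 10).

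## 2 Preliminaries

The domain $\mathcal X$ is finite, with $N=|\mathcal X|$. A *weighted data set* is a vector $S\in\mathbb R_{\ge0}^{\mathcal X}$, and $S'$ is a *sub-data set* of $S$ if $0\le S'\le S$. An *ordinary data set* is a nonempty set $D\subseteq\mathcal X$, identified with its indicator vector. Repeated values can be distinguished by a tag. We write $e_x$ for the unit vector at $x$. Products and inequalities between vectors are coordinatewise.

**Queries and error.** A linear query $f\in\mathbb R^{\mathcal X}$ has value $f(u)=\sum_x f(x)u(x)$, and we write $|f|(S)=\sum_x|f(x)|S(x)$. We fix a seminorm $\|\cdot\|$ on $\mathbb R^{\mathcal X}$, with dual ball

$$
\mathcal F=\{f:\ |f(u)|\le\|u\|\text{ for all }u\}.
$$

If $\|u\|$ is the largest absolute answer over a bounded query family, then $\mathcal F$ is the closed symmetric convex hull of that family. Examples include range counts, $\ell_p$ and spectral errors of sums, and $k$-means costs over a bounded set of centers.

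**Personalized differential privacy.** Distributions $P,Q$ are $(a,\delta)$-*indistinguishable* if $P(E)\le e^aQ(E)+\delta$ and $Q(E)\le e^aP(E)+\delta$ for all events $E$. We fix a public *profile* $\epsilon:\mathcal X\to(0,1/8]$ and put

$$
|u|_\epsilon=\sum_x\epsilon(x)|u(x)|.
$$

**Definition 1 ($\epsilon$-PDP).** A mechanism $\mathcal M$ satisfies $\epsilon$-personalized differential privacy if $\mathcal M(S)$ and $\mathcal M(S')$ are $(|S-S'|_\epsilon,0)$-indistinguishable for all weighted data sets $S,S'$.

A record $x$ of weight $w$ thus has privacy loss $w\epsilon(x)$. This is the linear weighted profile of Fay et al. (2024). A constant profile gives ordinary pure differential privacy.

**Importance sampling.** Let $\pi(x)\in(0,1]$ on the support of $S$. The *Poisson importance sample* $S_\pi$ keeps each $x$ independently with probability $\pi(x)$ and gives it weight $S(x)/\pi(x)$.

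**Definition 2 (Sampling slack).** For $\zeta\ge0$, let

$$
\operatorname{slack}_\zeta(S,\pi)=\mathbb E\max_{f\in\mathcal F}\big\{|f(S_\pi)-f(S)|-\zeta\,|f|(S)\big\}.
$$

The hereditary slack of a weighted data set $G$ is

$$
\operatorname{samp}(G)=\sup_{0\le S\le G}\operatorname{slack}_{1/3}\big(S,\min\{1,8\epsilon S\}\big).
$$

The slack is the expected additive term left after allowing multiplicative error $\zeta$. By the minimax theorem and the symmetry of $\mathcal F$,

$$
\operatorname{slack}_\zeta(S,\pi)=\mathbb E\min_{|\omega|\le\zeta}\|S_\pi-(1+\omega)S\|,\tag{1}
$$

where $\omega$ ranges over $[-\zeta,\zeta]^{\mathcal X}$.

**Coresets.** Our benchmark for coresets allows any choice of points and any nonnegative weights.

**Definition 3 (Hereditary coreset error).**

$$
\operatorname{core}(G)=\sup_{0\le S\le G}\ \min\big\{\|S-C\|:\ C\ge0,\ \operatorname{supp}C\subseteq\operatorname{supp}S,\ |\operatorname{supp}C|\le|S|_\epsilon\big\}.
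$$

The minimum is attained, because linear images of finitely generated cones are closed. The size budget of each sub-data set is its total privacy loss.

## 3 From Privacy to Importance Sampling

This section turns an accurate private estimator into a guarantee for sampling. Section 3.1 gives the general result and Section 3.2 an example. All proofs are in Appendix A.

### 3.1 General estimators

Let $D$ be an ordinary data set with $m$ records. Choose $0<a\le1/4$ such that $q=\epsilon/a\le1/2$ on $D$, and write $\widehat D=D_q$. Every sampled record has weight $a/\epsilon(x)$, and hence privacy loss exactly $a$.

Running an $\epsilon$-PDP mechanism on $\widehat D$ preserves the profile almost exactly. By Theorem 1 of the amplification analysis of Fay et al. (2024), which we use only for motivation, record $x$ then has loss $\log(1+q(x)(e^a-1))\le1.14\,\epsilon(x)$.

**Definition 4 (Tailored estimator).** An $(a,\delta)$-*estimator* for $D$ is a randomized map $\mathcal A$ from the $2^m$ possible samples to $\mathbb R^{\mathcal X}$. Its outputs on samples that differ in one record must be $(a,\delta)$-indistinguishable. Its *risk* is $\mathbb E\|\mathcal A(\widehat D)-\widehat D\|$. We write $\operatorname{opt}_\delta(D)$ for the infimum of the risk when $a=1/4$.

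The estimator may depend arbitrarily on $D$. It only has to hide which records were drawn, and it only has to be accurate on average. Every $\epsilon$-PDP mechanism with outputs in $\mathbb R^{\mathcal X}$ is an $(a,0)$-estimator.

**Theorem 5 (Privacy losses are valid sampling probabilities).** Let $D$, $a$ and $q$ be as above, and put $\zeta=e^a-1$. Suppose that an $(a,\delta)$-estimator with $\delta\le1/(4m)$ has risk $\rho$.

1. There is a random variable $X\ge0$ with $\mathbb EX\le3\rho$ such that, simultaneously for all $f\in\mathcal F$,
$$
|f(\widehat D)-f(D)|\le\zeta\,|f|(D)+X.
$$
2. Rescaling each sample weight by a factor in $[1-3\zeta,1+3\zeta]$ removes the multiplicative term:
$$
\mathbb E\min_{|\omega|\le3\zeta}\|(1+\omega)\widehat D-D\|\le9\rho.
$$

For nonnegative losses, part 1 has the mixed form of the lightweight coresets of Bachem et al. (2018). It holds because the posterior mean of the sample, given a private output, is close to $D$ in every coordinate in a multiplicative sense.

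Part 2 moves this multiplicative perturbation from the population to the sample. The error $\|\widehat D-D\|$ of the standard weights, which may be far larger than $\rho$, does not appear. Finding the best $\omega$ is a convex program, known in survey sampling as *calibration* (Deville and Särndal, 1992). The calibrated weights depend on all of $D$, and we make no privacy claim for them.

### 3.2 Importance sampling for factorization mechanisms

Theorem 5 converts known private mechanisms into sampling bounds.

**Corollary 6.** Let $Q=LR$ be the matrix of $k$ queries on the $m$ records of $D$, and let $\|u\|=\|Qu\|_\infty$. Let $\gamma$ be the largest Euclidean row norm of $L$, and let $r(x)>0$ be the Euclidean column norms of $R$. Sample with probabilities $q(x)=s\,r(x)/\sum_{x'}r(x')$, assumed to be at most $1/2$. Then the sample, of expected size $s$, admits nonnegative weights with expected error

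$$
O\Big(\frac{\gamma\sum_x r(x)}{s}\sqrt{\log(2k)\log(2m)}\Big).
$$

For axis-parallel boxes in $\mathbb R^d$, the dyadic factorization has constant $r$ and $\gamma r=O_d(\log^d m)$. A reweighted uniform sample therefore has error $O_d(m\log^{d+1}m/s)$. The standard weights give error of order $m/\sqrt s$.

## 4 From Coresets to Privacy

We now construct a mechanism that adapts to the coreset error of its input. It receives a public bound $n\ge2$ and a failure probability $\beta\in(0,1)$. Call a weighted data set *admissible* if its nonzero weights are at least $1$ and sum to at most $n$. Put

$$
J=\lceil\log_2n\rceil,\qquad\Lambda=\ln(22Nn/\beta),\qquad W=32(J+1)\Lambda.
$$

**Theorem 7 (Coresets give private release).** Algorithm 1 defines an $\epsilon$-PDP mechanism $\mathcal M^\star$. For every admissible $D$, with probability at least $1-\beta$, its output is a weighted data set with at most $|D|_\epsilon/W$ points that satisfies

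$$
\|\mathcal M^\star(D)-D\|\le K\operatorname{core}(D),\qquad K=384(J+1)^2\Lambda.
$$

Privacy holds for all inputs. The output points need not belong to $D$.

**Compressible data sets.** Let $\mathcal G_\eta=\{G\ge0:\operatorname{core}(G)\le\eta\}$. The difference of two members of $\mathcal G_\eta$ splits into a positive and a negative part, each a sub-data set of one of them. It therefore has a sparse approximation.

Put $r_j=2^{J-j}W$. Lemma 14 constructs a data-independent set $\mathcal N_j(\eta)$ with $\ln|\mathcal N_j(\eta)|\le2r_j\Lambda/W$. This set approximates every such difference of $|\cdot|_\epsilon$-length at most $2r_j$ to within $3W\eta$.

**Iterated selection.** For a score $d$ on a finite set, $\operatorname{Select}(d)$ draws $z$ with probability proportional to $\exp(-d(z)/(2(J+1)))$. This is the exponential mechanism (McSherry and Talwar, 2007).

The algorithm maintains an estimate $y_j$ that is accurate for some compressible data set within distance $r_j$ of the input. Each round halves this distance. The nearby data set is never released, and it need not depend stably on the input.

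> **Algorithm 1: Private release through coresets**
>
> 1. List the distinct elements of $\{0\}\cup\{2^i\|e_x\|:x\in\mathcal X,\ 0\le i\le J\}$ as $0=\eta_0<\eta_1<\cdots$. Let $\Delta_l=\min_{G\in\mathcal G_{\eta_l}}|D-G|_\epsilon$.
> 2. Draw $l$ by $\operatorname{Select}$ with score $\max\{\Delta_l-W/8,\ W/8-\Delta_{l-1}\}$, omitting the second term when $l=0$. Set $\eta=\eta_l$ and $y_0=0$.
> 3. For $j=0,\dots,J-1$, draw $z\in\mathcal N_j(\eta)$ by $\operatorname{Select}$ with score
> $$d_j(z)=\min\Big\{r_j,\ \inf\big\{|D-G|_\epsilon:\ G\in\mathcal G_\eta,\ \|G-y_j-z\|\le3(j+1)W\eta\big\}\Big\},$$
> and set $y_{j+1}=y_j+z$.
> 4. Among all $G\in\mathcal G_\eta$ with $\|G-y_J\|\le3JW\eta$, take one minimizing $|G|_\epsilon$. Output $C\ge0$ with at most $|G|_\epsilon/(2W)$ points and $\|G-C\|\le2W\eta$. If there is no such $G$, output $0$.

## 5 The Equivalence

From now on $a=1/4$, so $\widehat D$ is sampled with probabilities $q=4\epsilon$. For the constant profile $1/8$, it is a uniformly random subset of $D$ with doubled weights.

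**Theorem 8 (Main theorem).** Let $D$ be an ordinary data set with $m$ records, let $n\ge\sum_{x\in D}1/q(x)$, and let $0\le\delta\le1/(4m)$. For every seminorm,

$$
\operatorname{core}(D)\le96\operatorname{samp}(D)\le288\operatorname{opt}_\delta(D),\tag{2}
$$

and

$$
\mathbb E\operatorname{core}(\widehat D)\le96\,\mathbb E\operatorname{samp}(\widehat D)\le576\operatorname{opt}_\delta(D)\le576\operatorname{opt}_0(D)\le O(\log^3n)\,\mathbb E\operatorname{core}(\widehat D).\tag{3}
$$

The implied constant is absolute. Moreover, $\operatorname{core}(\widehat D)\le\operatorname{core}(D)/\min_{x\in D}q(x)$. Hence, for profiles bounded below by a constant, the three quantities in (2) also agree within $O(\log^3n)$.

The domain size does not appear in Theorem 8. In particular, pure and approximate privacy have the same Bayes risk up to $O(\log^3n)$.

There is also a consequence that does not mention privacy. By (3) and Theorem 5, a Poisson sample can be calibrated to expected error $O(\log^3n)\,\mathbb E\operatorname{core}(\widehat D)$. Independently sampled points are thus nearly as good as optimally chosen ones, in this hereditary sense, once their weights are fitted.

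**Corollary 9 (Instance optimality).** Under the assumptions of Theorem 8, run $\mathcal M^\star$ with parameters $n$ and $\beta$, so that $K=O(\log^2n\,\log(Nn/\beta))$.

1. With probability at least $1-\beta$, $\ \|\mathcal M^\star(D)-D\|\le288K\operatorname{opt}_\delta(D)$.
2. For every $\tau>0$, with probability at least $1-\beta-\tau$ over the sample and the mechanism,
$$
\|\mathcal M^\star(\widehat D)-\widehat D\|\le576K\tau^{-1}\operatorname{opt}_\delta(D).
$$

Part 2 compares the mechanism and the tailored estimator on the same random input. The same mechanism is nearly Bayes optimal for all of these priors at once.

The next result shows that logarithmic losses are unavoidable, and that the benchmark is finer than one based on support and size.

**Proposition 10.** For each of the following statements, there are arbitrarily large instances with a constant profile on which it holds.

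1. $\operatorname{opt}_\delta(D)=\Omega(\log n)\,\mathbb E\operatorname{core}(\widehat D)$ for all $\delta\le1/(4m)$, with both sides positive and $n=\sum_{x\in D}1/q(x)$.
2. Every $\epsilon$-PDP mechanism has error $\Omega(\log N)$, with probability $1-o(1)$, on some ordinary $D$ with $\operatorname{opt}_0(D)\le8$.
3. For any constant profile $\epsilon\le1/8$, the minimax $\epsilon$-PDP risk over weighted data sets supported in $D$, of total weight at most $|D|$, exceeds $\operatorname{opt}_0(D)$ by a factor $\Omega(1/\epsilon)$.

## 6 Related Work

Personalized privacy was introduced by Jorgensen et al. (2015) and Ebadi et al. (2015). Fay et al. (2024) analyzed it under Poisson importance sampling and proposed formal utility guarantees through coresets as future work. Their sampler equalizes the privacy losses after amplification. Ours equalizes the losses of the weighted records, which preserves the shape of the profile.

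Muthukrishnan and Nikolov (2012) derived privacy lower bounds from discrepancy, which is closely related to hereditary coreset error. Nikolov et al. (2013) and Nikolov (2015) obtained nearly optimal mean squared error for each workload and data set size. Nikolov et al. (2026) compete with the discrepancy bound for maximum error, even for online queries. Under pure privacy, Fitzsimons (2026) attained the conjectured worst-case square-root rate, and Zou (2026) attained it up to polylogarithmic factors in polynomial time. Our bounds adapt to the individual data set, but do not improve the logarithmic factors or running times in these works.

Huang et al. (2021) and Dick et al. (2023) study instance optimality with respect to subsets of the input. Nikolov and Tang (2024) do so among unbiased mechanisms. Their benchmarks differ from ours, which averages over an importance sample.

Several ingredients of our proofs are established techniques. Selecting a small data set privately goes back to Blum et al. (2008), and its use with coresets to Feldman et al. (2009). Our scores are inverse sensitivity scores (Asi and Duchi, 2020), and the choice of $\eta$ follows the shifted inverse mechanism of Fang et al. (2022). Błasiok et al. (2019) use chaining for query release. Fitzsimons (2026) uses sparse approximations of Hamming balls at all radii. The new step in Algorithm 1 is to restrict each score to hereditarily compressible data sets, so that the next residual is compressible too.

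The posterior argument behind part 1 of Theorem 5 is the one used for generalization by Jung et al. (2020). The slack is an $\ell_1$ analogue of the offset complexities of Liang et al. (2015), and we use the contraction argument of Ledoux and Talagrand (1991). That random points improve after reweighting or thinning is known for particular classes, including kernels (Bach, 2017) and boxes (Dwivedi et al., 2019; Smirnov and Vershynin, 2025). Theorems 5 and 8 give such a statement for every seminorm.

## 7 Conclusion

For linear queries and privacy losses of at most $1/8$, we related personalized privacy to importance sampling in both directions. Accurate private estimation certifies a sampling distribution, and hereditarily accurate coresets yield a private release. The resulting characterization is tight up to logarithmic factors for each data set.

Three questions remain open. The largest ratio in (3) lies between $\log n$ and $\log^3n$. Algorithm 1 is information-theoretic, and we do not know an efficient version. Finally, our profiles are public, whereas many coreset constructions use probabilities that depend on the whole data set.

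## References

- Asi and Duchi (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
- Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Bachem, Lucic and Krause (2018). Scalable $k$-means clustering via lightweight coresets. *KDD*.
- Błasiok, Bun, Nikolov and Steinke (2019). Towards instance-optimal private query release. *SODA*.
- Blum, Ligett and Roth (2008). A learning theory approach to non-interactive database privacy. *STOC*.
- Deville and Särndal (1992). Calibration estimators in survey sampling. *JASA*.
- Dick, Kulesza, Sun and Suresh (2023). Subset-based instance optimality in private estimation. *ICML*.
- Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019). The power of online thinning in reducing discrepancy. *PTRF*.
- Dwork and Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Ebadi, Sands and Schneider (2015). Differential privacy: Now it's getting personal. *POPL*.
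- Fang, Dong and Yi (2022). Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*.
- Fay, Mair and Sjölund (2024). Personalized privacy amplification via importance sampling. *TMLR*.
- Feldman, Fiat, Kaplan and Nissim (2009). Private coresets. *STOC*.
- Fitzsimons (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- Huang, Liang and Yi (2021). Instance-optimal mean estimation under differential privacy. *NeurIPS*.
- Jorgensen, Yu and Cormode (2015). Conservative or liberal? Personalized differential privacy. *ICDE*.
- Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*.
- Liang, Rakhlin and Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
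- McSherry and Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Muthukrishnan and Nikolov (2012). Optimal private halfspace counting via discrepancy. *STOC*.
- Nikolov (2015). An improved private mechanism for small databases. *ICALP*.
- Nikolov, Talwar and Zhang (2013). The geometry of differential privacy: The sparse and approximate cases. *STOC*.
- Nikolov and Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*.
- Nikolov, Tang and Ullman (2026). Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.
- Smirnov and Vershynin (2025). Thinning to improve two-sample discrepancy. Preprint.
- Zou (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## Appendix A Proofs

Sections A.1 and A.2 prove the results of Section 3. Section A.3 analyzes Algorithm 1. Sections A.4 and A.5 prove the results of Section 5.

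### A.1 Theorem 5

We prove the first lemma for fractional targets, because Theorem 8 needs this generality.

**Lemma 11.** Let $v_1,\dots,v_m\in\mathbb R^{\mathcal X}$, and let $b_i\sim\operatorname{Ber}(q_i)$ be independent, with $q_i\le1/2$. Suppose that the laws of $\mathcal A(b)$ on bit vectors differing in one bit are $(a,\delta)$-indistinguishable. Put $\rho=\mathbb E\|\mathcal A(b)-\sum_ib_iv_i\|$.

Let $0\le t_i\le q_i$ and $\zeta\ge e^a-1$. Let $h_i\sim\operatorname{Ber}(\pi_i)$ be independent, where

$$
\pi_i\ge p_i:=\frac{t_i}{1-q_i+t_i}.
$$

Then

$$
\mathbb E\min_{|\omega|\le\zeta}\Big\|\sum_{i:t_i>0}t_i\Big(\frac{h_i}{\pi_i}-1-\omega_i\Big)v_i\Big\|\le2\rho+2\delta\sum_it_i\|v_i\|.\tag{4}
$$

Note that $p_i\le2t_i$, and that $p_i=q_i$ when $t_i=q_i$.

*Proof.* Draw independent bits $g_i\sim\operatorname{Ber}(p_i)$ and $z_i\sim\operatorname{Ber}(q_i-t_i)$. Since $(1-p_i)(1-q_i+t_i)=1-q_i$, we may take $b_i=\max\{g_i,z_i\}$. Let $Y=\mathcal A(b)$ and

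$$
u=\sum_i(1-z_i)g_iv_i=\sum_ib_iv_i-\sum_iz_iv_i.
$$

The vector $Y-\sum_iz_iv_i$ is a function of $(Y,z)$ and has mean distance $\rho$ from $u$. Jensen's inequality and the triangle inequality give

$$
\mathbb E\big\|u-\mathbb E[u\mid Y,z]\big\|\le2\rho.\tag{5}
$$

Indices with $t_i=0$ have $g_i=0$, and we omit them from now on.

Fix $z$ and $i$. Let $P_1$ and $P_0$ be the laws of $Y$ given $z$ and $g_i=1$ or $g_i=0$. They are mixtures, with the same mixing weights, of $(a,\delta)$-indistinguishable pairs. Hence $P_1$ is $(a,\delta)$-indistinguishable from $P_0$, and also from $P=p_iP_1+(1-p_i)P_0$.

By Bayes' rule, $\lambda_i:=\Pr[g_i=1\mid Y,z]/p_i$ equals $dP_1/dP$. Therefore

$$
\mathbb E_P(\lambda_i-e^a)_+\le\delta,\qquad\mathbb E_P(e^{-a}-\lambda_i)_+\le\delta.
$$

Let $\bar\lambda_i$ be $\lambda_i$ clipped to $[1-\zeta,1+\zeta]$, an interval that contains $[e^{-a},e^a]$. Then $\mathbb E[|\lambda_i-\bar\lambda_i|\mid z]\le2\delta$. Since $p_i\,\mathbb E[1-z_i]=t_i$, inequality (5) gives

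$$
\mathbb E\Big\|\sum_i(1-z_i)(g_i-p_i\bar\lambda_i)v_i\Big\|\le2\rho+2\delta\sum_it_i\|v_i\|.
$$

Now take the conditional expectation given $g$ inside the norm. As $z$ is independent of $g$,

$$
\mathbb E[(1-z_i)g_i\mid g]=t_ig_i/p_i,\qquad\mathbb E[(1-z_i)p_i\bar\lambda_i\mid g]\in t_i[1-\zeta,1+\zeta].
$$

This proves (4) for $\pi=p$.

For $\pi\ge p$, obtain $g$ from $h$ by keeping each $1$ independently with probability $p_i/\pi_i$. Then $\mathbb E[g_i/p_i\mid h]=h_i/\pi_i$. The distance to a convex set is a convex function, so Jensen's inequality proves (4). ∎

**Lemma 12 (Calibration).** For every weighted data set $S$, all probabilities $\pi$, and $0\le\zeta\le1/3$,

$$
\mathbb E\min_{|\omega|\le3\zeta}\|(1+\omega)S_\pi-S\|\le3\operatorname{slack}_\zeta(S,\pi).
$$

*Proof.* Write $\sigma=\operatorname{slack}_\zeta(S,\pi)$. We first show that

$$
\mathbb E\max_{f\in\mathcal F}\big\{|f|(S)-|f|(S_\pi)-2\zeta|f|(S)\big\}\le2\sigma.\tag{6}
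$$

Let $S'_\pi$ be an independent copy of $S_\pi$, and put $T=S'_\pi-S_\pi$. By Jensen's inequality, the left side of (6) is at most

$$
\mathbb E\max_f\Big\{\sum_xT(x)|f(x)|-2\zeta|f|(S)\Big\}.
$$

The coordinates of $T$ are independent and symmetric. We may therefore condition on their absolute values and regard their signs as uniform.

For any bounded function $H$ on $\mathcal F$ and any $t\ge0$,

$$
\sup_{f,f'}\big\{H(f)+H(f')+t(|f(x)|-|f'(x)|)\big\}\le\sup_{f,f'}\big\{H(f)+H(f')+t(f(x)-f'(x))\big\}.
$$

Indeed, $|f(x)|-|f'(x)|\le|f(x)-f'(x)|$, and $f$ and $f'$ can be exchanged. Each side is twice the average, over one uniform sign, of the corresponding maximum. Applying this inequality one coordinate at a time replaces $T(x)|f(x)|$ by $T(x)f(x)$ and leaves the term $-2\zeta|f|(S)$ unchanged.

Finally,

$$
f(T)-2\zeta|f|(S)=\big[f(S'_\pi)-f(S)-\zeta|f|(S)\big]+\big[f(S)-f(S_\pi)-\zeta|f|(S)\big].
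$$

Each bracket has expected maximum $\sigma$. This proves (6).

Put $\kappa=\zeta/(1-2\zeta)$, so that $\kappa\le3\zeta\le1$. By the minimax theorem,

$$
\min_{|\omega|\le\kappa}\|(1+\omega)S_\pi-S\|=\max_{f\in\mathcal F}\big\{f(S_\pi)-f(S)-\kappa|f|(S_\pi)\big\}.
$$

The expression in braces equals

$$
\big[f(S_\pi)-f(S)-\zeta|f|(S)\big]+\kappa\big[(1-2\zeta)|f|(S)-|f|(S_\pi)\big].
$$

By (6), its expected maximum is at most $\sigma+2\kappa\sigma\le3\sigma$. ∎

*Proof of Theorem 5.* Write $D=\{x_1,\dots,x_m\}$, $q_i=q(x_i)$ and $v_i=e_{x_i}/q_i$. We first claim that

$$
\|e_{x_i}\|\le2\rho\quad\text{for all }i.\tag{7}
$$

Fix all sampling bits except the $i$th, and let $P_0,P_1$ be the two output laws. Their total variation distance is at most $1-e^{-a}+\delta\le1/2$. The two targets differ by $v_i$, and each has probability at least $q_i$. By the triangle inequality, the conditional risk is at least

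$$
q_i\|v_i\|\int\min\{dP_0,dP_1\}\ge\|e_{x_i}\|/2.
$$

Averaging over the other bits proves (7).

Apply Lemma 11 with $t=\pi=q$. By (1) and (7),

$$
\operatorname{slack}_\zeta(D,q)\le2\rho+4\delta m\rho\le3\rho.
$$

This is part 1, with $X$ the maximum in Definition 2. Since $\zeta\le e^{1/4}-1<1/3$, Lemma 12 gives part 2. ∎

### A.2 Corollary 6

Take $a=1/4$, $\epsilon=q/4$ and $\delta=1/(4m)$. Adding one sampled record changes $R\widehat D$ by a vector of Euclidean norm $\Delta=\sum_xr(x)/s$.

The Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1) is $(a,\delta)$-indistinguishable, for $a<1$, when its standard deviation exceeds $(\Delta/a)\sqrt{2\ln(1.25/\delta)}$. So we may release $R\widehat D+\xi$, where $\xi$ has independent Gaussian coordinates of standard deviation $O(\Delta\sqrt{\log(2m)})$.

Output a vector $u$ minimizing $\|Qu-L(R\widehat D+\xi)\|_\infty$. Its error is at most $2\|L\xi\|_\infty$, whose mean is $O(\gamma\Delta\sqrt{\log(2m)\log(2k)})$. Apply part 2 of Theorem 5. ∎

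### A.3 Theorem 7

**Lemma 13.** Let $0\le S\le G$ and $\lambda\ge1$.

1. $\operatorname{core}(S)\le\operatorname{core}(G)$ and $\operatorname{core}(\lambda G)\le\lambda\operatorname{core}(G)$.
2. There is $C\ge0$ with at most $|S|_\epsilon/\lambda$ points and $\|S-C\|\le\lambda\operatorname{core}(G)$.
3. If $|S|_\epsilon<1$, then $\|S\|\le\operatorname{core}(G)$. In general, $\|S\|\le(|S|_\epsilon+1)\operatorname{core}(G)$.
4. Each $\mathcal G_\eta$ is closed.

*Proof.* Monotonicity is immediate. For the rest of part 1 and for part 2, divide the sub-data set by $\lambda$, take its coreset, and multiply by $\lambda$.

If $|S|_\epsilon<1$, the only allowed coreset is $0$. In general, split $S$ into $\lfloor|S|_\epsilon\rfloor+1$ equal parts. This gives part 3.

If $G_k\to G$ with $G_k\in\mathcal G_\eta$, then for every $\lambda>1$ we have $G\le\lambda G_k$ for all large $k$. Part 1 gives $\operatorname{core}(G)\le\lambda\eta$, which proves part 4. ∎

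**Lemma 14.** For $0\le j<J$ and $\eta\ge0$, there is a finite set $\mathcal N_j(\eta)$ with $\ln|\mathcal N_j(\eta)|\le2r_j\Lambda/W$ and the following property. Whenever $G,G'\in\mathcal G_\eta$ and $|G-G'|_\epsilon\le2r_j$, some $z\in\mathcal N_j(\eta)$ satisfies $\|G-G'-z\|\le3W\eta$.

*Proof.* Put $r=2r_j$, so that $r\le4nW$, and let $s=\lfloor r/W\rfloor$. Write $G-G'=S^+-S^-$ as the difference of its positive and negative parts. Then $S^+\le G$, $S^-\le G'$ and $|S^+|_\epsilon+|S^-|_\epsilon\le r$.

Apply parts 2 and 3 of Lemma 13 to each part, with $\lambda=W$. We obtain a signed vector $C$ with at most $s$ nonzero coordinates such that

$$
\|G-G'-C\|\le2W\eta,\qquad\|C\|\le(r+2+2W)\eta.
$$

If $\eta=0$, the set $\{0\}$ suffices. Otherwise, for each set of at most $s$ coordinates, take a $W\eta$-net of the ball of radius $(r+2+2W)\eta$ in that coordinate subspace. The standard volume bound, applied after quotienting by the kernel of the seminorm, gives a net of size at most

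$$
\big(5+2(r+2)/W\big)^s\le(8n+6)^s\le(11n)^s.
$$

There are at most $(N+1)^s\le(2N)^s$ coordinate sets. The union of the nets therefore has size at most $(22Nn)^s\le e^{r\Lambda/W}$. ∎

*Proof of Theorem 7.*

**Privacy.** Given the earlier selections, every score is $1$-Lipschitz in $D$ with respect to $|\cdot|_\epsilon$. Each score is built from distances to data-independent sets, using constants, minima and maxima. Replacing $D$ by $D'$ therefore changes the log-probability of each selection by at most $|D-D'|_\epsilon/(J+1)$. There are $J+1$ selections, and step 4 is post-processing. Hence $\mathcal M^\star$ is $\epsilon$-PDP.

**Selection error.** A selection from a set $\mathcal N$ exceeds the minimum score by more than

$$
2(J+1)\ln\frac{|\mathcal N|(J+1)}{\beta}\tag{8}
$$

with probability at most $\beta/(J+1)$. We work on the event, of probability at least $1-\beta$, that this never happens. Recall that $2(J+1)\Lambda=W/16$.

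**Choice of $\eta$.** Let $c=\operatorname{core}(D)$ and $\mu=\max_{x\in\operatorname{supp}D}\|e_x\|$, with $\mu=0$ if $D=0$. Admissibility and part 3 of Lemma 13 give $\mu\le c\le n\mu$. Thus some candidate in step 1 lies in $[c,2c]$, and its distance $\Delta_l$ is zero.

The first index with $\Delta_l\le W/8$ has score at most $0$. There are at most $2N(J+1)$ candidates, and $(J+1)^2\le11n$. So (8) is at most $W/16$, and the selected index satisfies

$$
\Delta_l\le3W/16,\qquad\text{and either }l=0\text{ or }\Delta_{l-1}\ge W/16.
$$

In the latter case $c>\eta_{l-1}$, so $\eta_l$ is at most the smallest candidate that is at least $c$. In both cases,

$$
\eta\le2c,\qquad\text{and some }G^*\in\mathcal G_\eta\text{ has }|D-G^*|_\epsilon\le W/4.\tag{9}
$$

**The invariant.** We show by induction that, for $0\le j\le J$, some $G_j\in\mathcal G_\eta$ satisfies

$$
|D-G_j|_\epsilon\le r_j,\qquad\|G_j-y_j\|\le3jW\eta.\tag{10}
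$$

For $j=0$, take $G_0=0$ and use $r_0\ge n\ge|D|_\epsilon$.

Suppose that (10) holds for some $j<J$. Then $r_j\ge2W$, and $|G^*-G_j|_\epsilon\le2r_j$. Lemma 14 gives $z\in\mathcal N_j(\eta)$ with

$$
\|G^*-y_j-z\|\le3(j+1)W\eta.
$$

By (9), this $z$ has score at most $W/4$. By (8), the selected element has score at most

$$
\frac W4+2(J+1)\Big(\frac{2r_j\Lambda}{W}+\Lambda\Big)=\frac{5W}{16}+\frac{r_j}{8}<\frac{r_j}{2}=r_{j+1}.
$$

The definition of the score now supplies $G_{j+1}$.

**Accuracy.** We have $r_J=W$. Apply part 3 of Lemma 13 to $(D-G_J)_+\le D$ and to $(G_J-D)_+\le G_J$. This gives

$$
\|D-G_J\|\le(W+1)(c+\eta).
$$

By (10), the feasible set in step 4 contains $G_J$. It is closed, so a minimizer $G$ exists, and $\|G-G_J\|\le6JW\eta$. Part 2 of Lemma 13 supplies the output $C$. Using $\eta\le2c$,

$$
\|D-C\|\le(W+1)(c+\eta)+6JW\eta+2W\eta\le12(J+1)Wc=Kc.
$$

**Size.** Minimality gives $|G|_\epsilon\le|G_J|_\epsilon\le|D|_\epsilon+W$. The number $k$ of output points therefore satisfies $k\le|D|_\epsilon/(2W)+1/2$. If $k\ge1$, then $k/2\le k-1/2$, so $k\le|D|_\epsilon/W$. ∎

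### A.4 Theorem 8 and Corollary 9

Write $D=\{x_1,\dots,x_m\}$, $q_i=4\epsilon(x_i)\le1/2$ and $v_i=e_{x_i}/q_i$. Fix a $(1/4,\delta)$-estimator with risk $\rho$. We take the infimum over estimators at the end of steps 2 and 3.

**Step 1: $\operatorname{core}(G)\le96\operatorname{samp}(G)$ for every weighted $G$.** Let $0\ne S\le G$. Sample $S/16$ with the probabilities of Definition 2. The expected sample size is at most $|S|_\epsilon/2$, so the size is at most $|S|_\epsilon$ with probability at least $1/2$.

By Lemma 12 with $\zeta=1/3$, the sample admits nonnegative weights with mean error at most $3\operatorname{samp}(G)$. Some outcome therefore has size at most $|S|_\epsilon$ and error at most $6\operatorname{samp}(G)$. Multiply its weights by $16$.

**Step 2: $\operatorname{samp}(D)\le3\rho$.** Let $S\le D$. Apply Lemma 11 with $\zeta=1/3$, $t_i=q_iS(x_i)$ and $\pi_i=2t_i=8\epsilon(x_i)S(x_i)$. By (1) and (7), the slack of $S$ is at most $2\rho+4\delta m\rho\le3\rho$. Together with step 1, this proves (2).

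**Step 3: $\mathbb E\operatorname{samp}(\widehat D)\le6\rho$.** Generate the sample in two stages. First include each index $i$ in a set $I$ independently with probability $2q_i$. Then keep each index of $I$ independently with probability $1/2$. Let $\rho_I$ be the risk conditional on $I$, so that $\mathbb E\rho_I=\rho$.

Fix $I$ and any $S\le\sum_{i\in I}v_i$. Apply Lemma 11 to the second-stage bits, whose probabilities are $1/2$, with

$$
t_i=q_iS(x_i)/2\le1/2,\qquad\pi_i=\min\{1,8\epsilon(x_i)S(x_i)\}=\min\{1,4t_i\}\ge2t_i.
$$

Since $\sum_{i\in I}t_iv_i=S/2$, the slack of $S$ is at most

$$
4\rho_I+2\delta\sum_{i\in I}\|v_i\|.
$$

This bound does not depend on $S$, and $\widehat D\le\sum_{i\in I}v_i$. It therefore bounds $\operatorname{samp}(\widehat D)$. Taking expectations and using (7),

$$
\mathbb E\operatorname{samp}(\widehat D)\le4\rho+4\delta\sum_i\|e_{x_i}\|\le4\rho+8\delta m\rho\le6\rho.
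$$

With step 1, this gives the first two inequalities of (3). The third is immediate.

**Step 4: the upper bound on $\operatorname{opt}_0(D)$.** Run Algorithm 1 on $\widehat D$, using $D$ itself as the domain and $\beta=1/n$. The input is admissible. Restricting the domain does not change its coreset error, because coresets in Definition 3 use only points of the sub-data set. Since $m\le n$, we have $K=O(\log^3n)$.

Replace the output by a nearest point, in the seminorm, of the box $\{u:0\le u\le\sum_iv_i\}$. Because $|v_i|_\epsilon=1/4$, the result is a $(1/4,0)$-estimator.

The box contains $\widehat D$, so the projection at most doubles the error. The error after projection is also never more than $n\mu$, where $\mu=\max_i\|e_{x_i}\|$. Hence

$$
\operatorname{opt}_0(D)\le2K\,\mathbb E\operatorname{core}(\widehat D)+\mu.
$$

Whenever $x_i$ is sampled, part 3 of Lemma 13 gives $\operatorname{core}(\widehat D)\ge\|v_i\|$. Thus $\mathbb E\operatorname{core}(\widehat D)\ge q_i\|v_i\|=\|e_{x_i}\|$ for every $i$, and so $\mathbb E\operatorname{core}(\widehat D)\ge\mu$. This completes (3).

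The last assertion of Theorem 8 follows from $\widehat D\le D/\min_iq_i$ and part 1 of Lemma 13. ∎

*Proof of Corollary 9.* Both $D$ and $\widehat D$ are admissible. Part 1 follows from Theorem 7 and (2). Part 2 follows from Theorem 7, (3), and Markov's inequality for $\operatorname{core}(\widehat D)$. ∎

### A.5 Proposition 10

For parts 1 and 2, let $t=\lfloor\log_2k\rfloor$, $\mathcal X=[k]\times[t]$, $\epsilon\equiv1/8$, and

$$
\|u\|=\max_{j\in[k]}\Big|\sum_{l\in[t]}u(j,l)\Big|.
$$

Call $D_j=\{j\}\times[t]$ a *block*. Here $q\equiv1/2$.

**Part 1.** Every weighted data set has $\operatorname{core}\le8$. To see this, represent each block of weight at least $8$ by one point carrying its total weight, and discard the other blocks. This uses at most $|S|_\epsilon$ points.

Take $D=\mathcal X$, so that $n=2kt$. Each block is missed by the sample with probability $2^{-t}\ge1/k$. Some block is therefore missed with probability at least $1-1/e$. Its indicator lies in $\mathcal F$, so on this event the variable $X$ of Theorem 5 is at least $2t/3$. Since $\mathbb EX\le3\rho$, we get $\operatorname{opt}_\delta(D)\ge t/8=\Omega(\log n)$.

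**Part 2.** An estimator tailored to $D_j$ can release the total sample weight with Laplace noise of scale $8$, placing that weight on one point of the block. Hence $\operatorname{opt}_0(D_j)\le8$.

The sets $E_j=\{y:\|y-D_j\|<t/2\}$ are disjoint. For any $\epsilon$-PDP mechanism $\mathcal M$, some $j$ therefore has $\Pr[\mathcal M(0)\in E_j]\le1/k$. For this $j$,

$$
\Pr[\mathcal M(D_j)\in E_j]\le e^{t/8}/k\le k^{-1/2}.
$$

Finally, $t=\Theta(\log N)$.

**Part 3.** Let $D=\mathcal X$ consist of $t$ marked records and $\lceil t/\epsilon\rceil$ other records. Let the seminorm be the $\ell_1$ norm on the marked coordinates. The estimator that outputs $0$ has risk $t$, so $\operatorname{opt}_0(D)\le t$.

Now give each marked record weight $0$ or $1/\epsilon$, independently and uniformly, and give the others weight $0$. The total weight is at most $|D|$. For an $\epsilon$-PDP mechanism, the two output laws $P_0,P_1$ obtained by changing one marked weight satisfy $\int\min\{dP_0,dP_1\}\ge1/e$. Each marked coordinate therefore contributes at least $1/(2e\epsilon)$ to the mean error. The minimax risk is at least $t/(2e\epsilon)$. ∎
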